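# Follow-the-Perturbed-Leader Is Order-Optimal on Every Matroid, With or Without a Unique Optimal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

For semi-bandits on a matroid of rank $m$ with $d$ elements, Chen and Honda (2026) proved that Follow-the-Perturbed-Leader (FTPL) has adversarial regret $O(\sqrt{mdT})$. When the optimal basis is unique, they also proved stochastic regret $O(\sum_j \log T/\Delta_j+m^3d/\delta)$, where $\delta$ is the smallest positive gap. We strengthen both bounds at the same computational cost, with one perturbation law and one learning rate for all matroids. The adversarial regret is $O(\Gamma\sqrt T)$ for an explicit matroid parameter $\Gamma\le\sqrt{md}$, and we prove a matching lower bound for every matroid. With a unique optimal basis, the term $m^3d/\delta$ disappears and the bound tolerates corruption. With any number of optimal bases, the regret is $O(\sum_{j:\Delta_j>0}\log T/\Delta_j)+\tilde O(d/\delta)$, and an additive term of order $d/\delta$ is then unavoidable.

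## 1 Introduction

In a matroid semi-bandit (Kveton et al., 2014), a learner repeatedly picks a basis of a matroid of rank $m$ on $d$ base-arms. It observes the losses of the chosen base-arms and pays their sum. Standard examples are choosing $m$ advertisements, one item per category, or a spanning tree.

For i.i.d. losses the optimal regret is logarithmic in the horizon $T$ (Kveton et al., 2014; Talebi and Proutière, 2016). For adversarial losses, $O(\sqrt{mdT})$ is attainable (Audibert et al., 2014). A Best-of-Both-Worlds (BOBW) algorithm attains both rates without being told the setting (Bubeck and Slivkins, 2012).

Chen and Honda (2026) showed that FTPL with Fréchet or Pareto perturbations is such an algorithm, and it needs only the greedy method. Their result leaves three gaps. The rate $\sqrt{mdT}$ is optimal for some matroids but polynomially too large for others. The stochastic bound has an additive term of order $m^3d$. Finally, the stochastic bound requires a unique optimal basis.

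**Contribution of the Paper.** We address all three, changing only the perturbation law and fixing the constant in the learning rate. The table omits absolute constants, and its sums run over base-arms with $\Delta_j>0$.

| Setting | Chen and Honda (2026) | This paper |
|---|---|---|
| Adversarial | $\sqrt{mdT}$ | $\Gamma\sqrt T$, optimal for each matroid |
| Unique optimal basis | $\sum_j\frac{\log T}{\Delta_j}+\frac{m^3d}{\delta}$ | $H=\sum_j\frac{\log(em+T\Delta_j^2)}{\Delta_j}$ |
| The same, with corruption $\mathcal C$ | not covered | $H+\sqrt{H\mathcal C}$ |
| Any number of optimal bases | not covered | $\sum_j\frac{\log T}{\Delta_j}+\frac{d\log^6(ed)}{\delta}$ |

There are two main technical steps. First, we bound the stability of FTPL by a function of its actual selection probabilities, by capping the perturbations at a common level. Second, we handle ties. A suboptimal basis may then consist entirely of zero-gap base-arms, so the usual self-bounding argument fails. We instead bound the total obstruction to exploration along every basis at once.

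### 1.1 Related Work

**Follow-the-Perturbed-Leader.** BOBW bounds for FTPL were proved for multi-armed bandits by Honda et al. (2023) and Lee et al. (2024), and studied for $m$-sets by Zhan et al. (2025) and Chen et al. (2026). Lee et al. (2025) used asymmetric two-sided perturbations for multi-armed bandits, and our law is of that kind. Lee et al. (2026) obtained corruption bounds for multi-armed bandits through surrogate probabilities, with $d/\delta$ in place of $\sum_j1/\Delta_j$. From Chen and Honda (2026) we take the idea of comparing a base-arm only with those of smaller estimated loss.

**Combinatorial semi-bandits.** Zimmert et al. (2019) gave a BOBW algorithm based on Follow-the-Regularized-Leader (FTRL) that treats probabilities near 0 and near 1 differently. Our two tails follow that idea. With a tuned parameter, their bounds are optimal for $m$-sets, and they note the lack of a general lower bound for their action-set-dependent constant. Ito (2021a) and Tsuchiya et al. (2023) proved refined gap-dependent and data-dependent bounds. These works, like the recent one of Hu et al. (2026), assume a unique optimal action. For FTRL in multi-armed bandits, that assumption was removed by Ito (2021b) and Jin et al. (2023), by a method different from ours.

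## 2 Preliminaries

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

### 2.1 Matroids & Matroid Semi-Bandits

**Matroids.** Let $\mathcal M$ be a matroid of rank $m$ on $[d]$, with rank function $\operatorname{rk}$, closure $\operatorname{cl}$ and base polytope $\mathcal P$. Loops and coloops do not affect regret, so we remove them and assume $1\le m<d$. The greedy method scans the elements in decreasing order of weight. We use two standard facts (Oxley, 2011).

- **(G1)** The greedy method selects $i$ exactly when $i$ is not in the closure of the elements scanned before it. In particular, raising other weights cannot cause $i$ to be selected.
- **(G2)** A basis $A$ has maximum weight for $X$ exactly when $|A\cap\{k:X_k\ge x\}|=\operatorname{rk}\{k:X_k\ge x\}$ for all $x$.

**Matroid Semi-Bandits.** In round $t$ the environment chooses $\ell_t\in[0,1]^d$, possibly using the past. The learner plays a basis $A_t$ with indicator vector $a_t$, and observes $\ell_{t,i}$ for $i\in A_t$. The pseudo-regret is
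$$R(T)=\max_{B}\ \mathbb E\sum_{t=1}^T\langle\ell_t,a_t-\mathbf 1_B\rangle,$$
where $B$ ranges over bases.

In the stochastic setting the $\ell_t$ are i.i.d. with mean $\mu$, and their coordinates may be dependent. Let $\operatorname{reg}(A)$ be the mean loss of $A$ minus that of an optimal basis, and put $\Delta_j=\min_{A\ni j}\operatorname{reg}(A)$. Let $\delta$ be the smallest positive value of $\operatorname{reg}$. If there is none, the regret is zero. With a unique optimal basis, $\delta$ is the $\Delta_{\min}$ of Chen and Honda.

### 2.2 Follow-the-Perturbed-Leader

Our perturbations have the distribution function
$$F(x)=\tfrac12e^{2x-x^2}\quad(x\le0),\qquad F(x)=1-\frac1{2(1+x)^2}\quad(x\ge0).$$
Write $\bar F=1-F$. The density $f$ is continuous and at most 1. It equals $2(1-x)F(x)$ for $x\le0$ and $(1+x)^{-3}$ for $x\ge0$.

Set $\eta_t=c/\sqrt t$ with $c=1/100$, and $\hat L_t=\sum_{s<t}\hat\ell_s$. In round $t$ the algorithm draws $r_t$ with i.i.d. entries from $F$ and plays the greedy basis for the weights $X_t=r_t-\eta_t\hat L_t$. Let $w_{t,i}$ be the probability that $i\in A_t$ given the past.

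### 2.3 Geometric Resampling

As in Neu and Bartók (2016), the algorithm repeats its selection with fresh perturbations until every $i\in A_t$ has reappeared. If $i$ first reappears in repetition $M_{t,i}$, it sets $\hat\ell_{t,i}=\ell_{t,i}M_{t,i}$. The other coordinates are zero. Given the past and $\ell_t$,
$$\mathbb E\hat\ell_{t,i}=\ell_{t,i},\qquad \mathbb E\hat\ell_{t,i}^2\le2/w_{t,i},\qquad \mathbb E\hat\ell_{t,i}^3\le6/w_{t,i}^2.\tag{1}$$
The expected number of repetitions is at most $\sum_iw_{t,i}/w_{t,i}=d$. A round therefore costs at most $d+1$ greedy runs in expectation, as for Chen and Honda.

## 3 Main Results

All upper bounds concern the single algorithm of Section 2. Define
$$g(q)=q\sqrt{\log(e/q)},\qquad \psi(x)=\min\{\sqrt x,\ g(1-x)\},\qquad \Psi(x)=\sum_{i=1}^d\psi(x_i),\qquad \Gamma=\max_{x\in\mathcal P}\Psi(x).$$
On $[0,1]$ the function $g$ is increasing and concave, with $q\le g(q)\le\sqrt q$. Also $\psi(x)\ge0.9\sqrt x$ for $x\le1/2$, and $\psi(x)=g(1-x)$ for $x\ge1/2$.

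**Theorem 3.1.** In the adversarial setting, $R(T)\le C\,\Gamma\sqrt T$ for all $T$. Conversely, for every matroid, every $T\ge d$ and every algorithm, some oblivious environment forces $R(T)\ge\Gamma\sqrt T/C$.

By concavity,
$$\Gamma\le\min\Big\{\sqrt{md},\ (d-m)\sqrt{\log\tfrac{ed}{d-m}}\Big\},$$
and $\Gamma$ can be much smaller than both terms. If one item is chosen from each of $m$ groups of sizes $d_k\ge2$, then $\Gamma\asymp\sum_k\sqrt{d_k}$. With one group of size $m^2$ and the rest of size 2, we get $\Gamma\asymp m$, whereas $\sqrt{md}\asymp m^{3/2}$.

**Theorem 3.2.** Suppose there are a basis $B$, numbers $\Delta_j\in(0,1]$ for $j\notin B$, and $\mathcal C\ge0$ such that
$$R(T)\ge\sum_{j\notin B}\Delta_j\sum_{t=1}^T\mathbb Ew_{t,j}-\mathcal C.\tag{2}$$
Then
$$R(T)\le C\big(H+\sqrt{H\mathcal C}\big),\qquad H=\sum_{j\notin B}\frac{\log(em+T\Delta_j^2)}{\Delta_j}.$$

By Lemma A.1, a stochastic instance with a unique optimal basis satisfies (2) with $\mathcal C=0$. For $T>m$ its regret is thus $O(\sum_j\log T/\Delta_j)$, with no additive term. Condition (2) also holds if such losses are corrupted by an expected total of $\mathcal C$ in $\ell_1$ norm.

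**Theorem 3.3.** In the stochastic setting, with any number of optimal bases,
$$R(T)\le C\sum_{j:\Delta_j>0}\frac{\log T}{\Delta_j}+C\,\frac{d\log^6(ed)}{\delta}.$$
Conversely, let $d\ge8$, $\delta\le1/4$ and $T\ge d/\delta^2$. On the uniform matroid of rank two, every algorithm has $R(T)\ge d/(800\delta)$ on some instance with gap $\delta$ in which all $\Delta_j$ are zero.

Tied base-arms thus contribute nothing to the coefficient of $\log T$. For independent Bernoulli losses with distinct means in $[1/4,3/4]$, that coefficient has the order of the lower bound of Talebi and Proutière (2016).

## 4 Regret Analysis

Fix $\lambda\in\mathbb R^d$ and put $X=r-\lambda$. In Lemmas 4.3 and 4.4 we allow $\mathcal M$ to be extended by extra *frozen* elements with deterministic weights. They are needed only in Appendix D.3. For $i\in[d]$ define
$$\zeta_i=\lambda_i+\min\big\{x:i\notin\operatorname{cl}\{k\ne i:X_k>x\}\big\}.$$
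This threshold is independent of $r_i$, and almost surely $i$ is selected exactly when $r_i>\zeta_i$. The selection probability is therefore $\phi_i(\lambda)=\mathbb E\bar F(\zeta_i)$. Without frozen elements, $w_t=\phi(\eta_t\hat L_t)$.

Let $h_i=\mathbb E(1+\zeta_i^+)^{-3}$. Since $f(x)\le(1+x^+)^{-3}$, we have $|\phi_i(\lambda)-\phi_i(\lambda+se_i)|\le8|s|h_i$ for $s\ge-1$. If the entries of $u\in[-1,\infty)^d$ are all nonnegative or all nonpositive, then (G1) gives
$$u_i\big(\phi_i(\lambda)-\phi_i(\lambda+u)\big)\le u_i\big(\phi_i(\lambda)-\phi_i(\lambda+u_ie_i)\big)\le8h_iu_i^2.\tag{3}$$

### 4.1 Regret Decomposition

The first lemma is the standard split into stability and penalty terms. Both lemmas are proved in Appendix B.

**Lemma 4.1 (regret decomposition).** Let $B$ attain the maximum in $R(T)$, and set $1/\eta_0=0$. Then
$$R(T)\le\sum_{t=1}^T\mathbb E\langle\hat\ell_t,w_t-\phi(\eta_t\hat L_{t+1})\rangle+\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\mathbb E\langle r_t,a_t-\mathbf 1_B\rangle.$$

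**Lemma 4.2 (penalty term).** $\mathbb E[\langle r_t,a_t-\mathbf 1_B\rangle\mid\hat L_t]\le2\Psi(w_t)$.

### 4.2 Stability of Base-Arm Selection Probability

By (1) and (3), stability is governed by the ratios $h_i/\phi_i$. Write $k\prec i$ if $\lambda_k<\lambda_i$, with ties broken by index. Define
$$Q_i(z)=\mathbb P\big(i\notin\operatorname{cl}\{k:\ k\prec i\text{ or }k\text{ is frozen, and }X_k>z-\lambda_i\}\big).$$
This function is nondecreasing and right-continuous, and it tends to 1. Let $z_i=\min\{z\ge3:Q_i(z)\ge e^{-4}\}$.

**Lemma 4.3.** For every $i\in[d]$, $\ h_i/\phi_i\le C/(1+z_i)$.

The next lemma returns from the $z_i$ to the actual selection probabilities.

**Lemma 4.4.** For every $J\subseteq[d]$,
$$\sum_{i\in J}\frac{h_i}{\phi_i}\le C\sum_{i\in J}\sqrt{\phi_i}+C\sum_{i\in[d]\setminus J}(1-\phi_i).$$

We apply it to base-arms with $w_{t,i}\le1/2$, and use the Gaussian left tail for the others.

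**Lemma 4.5 (stability term).** Given the past and $\ell_t$,
$$\mathbb E\langle\hat\ell_t,w_t-\phi(\eta_t\hat L_{t+1})\rangle\le C\eta_t\big(\Psi(w_t)+\min\{\Gamma,me^{-t}\}\big).$$

These three lemmas are proved in Appendix C. Lemmas 4.1, 4.2 and 4.5 give
$$R(T)\le C\sum_{t=1}^T\frac{\mathbb E\Psi(w_t)+\min\{\Gamma,me^{-t}\}}{\sqrt t}.\tag{4}$$
Since $\Psi(w_t)\le\Gamma$, this proves the upper bound of Theorem 3.1.

### 4.3 Outline for Stochastic Regret Bound

Theorem 3.2 follows from (4) by the self-bounding technique (Zimmert and Seldin, 2021).

For Theorem 3.3, Appendix A writes $\operatorname{reg}(A_t)=\sum_{j\in A_t}(\mu_j-\theta_j)$ for certain *prices* $\theta_j$, with each summand either zero or at least $\delta$. Outside an unlikely event, a positive summand has one of three causes:

1. The perturbation of $j$ is large.
2. An optimal base-arm has an overestimated loss.
3. Base-arm $j$ was rarely observed because other base-arms spanned it. We call this *congestion*.

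In an average round, the squared congestion summed along a basis has expectation $O(d\log(ed))$, even if the basis is chosen in hindsight. This gives regret $\tilde O(d/(\delta t))$ per round until $t=\operatorname{poly}(d)/\delta^2$. Afterwards, up to summable errors, a summand exceeds $2\Delta_j$ only when two perturbations are large together, and that event is also summable. The full proofs are in Appendix D, and the lower bounds are in Appendix E.

## 5 Conclusion

One FTPL algorithm is minimax optimal up to an absolute constant on every matroid. It also has stochastic regret $O(\sum_{j:\Delta_j>0}\log T/\Delta_j)+\tilde O(d/\delta)$ on every instance. We have not optimized the constants or the factor $\log^6(ed)$. Our corruption bound still requires a unique optimal basis.

## References

- Audibert, Bubeck, Lugosi (2014). Regret in online combinatorial optimization. *Math. Oper. Res.*
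- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Birnbaum, Esary, Marshall (1966). A stochastic characterization of wear-out for components and systems. *Ann. Math. Statist.*
- Bubeck, Slivkins (2012). The best of both worlds: stochastic and adversarial bandits. *COLT*.
- Calinescu, Chekuri, Pál, Vondrák (2007). Maximizing a submodular set function subject to a matroid constraint. *IPCO*.
- Chen, Honda (2026). A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104.
- Chen, Lee, Kim, Honda (2026). A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem. arXiv:2603.11764.
- Honda, Ito, Tsuchiya (2023). Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. *ALT*.
- Hu, Cai, Vlatakis-Gkaragkounis (2026). Three worlds for the price of a logarithm. arXiv:2610.36245.
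- Ito (2021a). Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. *NeurIPS*.
- Ito (2021b). Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. *COLT*.
- Jin, Liu, Luo (2023). Improved best-of-both-worlds guarantees for multi-armed bandits. arXiv:2302.13534.
- Kveton, Wen, Ashkan, Eydgahi, Eriksson (2014). Matroid bandits. *UAI*.
- Lee, Honda, Ito, Oh (2024). Follow-the-perturbed-leader with Fréchet-type tail distributions. *COLT*.
- Lee, Honda, Ito, Oh (2025). Revisiting follow-the-perturbed-leader with unbounded perturbations in bandit problems. arXiv:2508.18604.
- Lee, Honda, Ito, Kim (2026). Adaptive learning rates with surrogate probability for follow-the-perturbed-leader. arXiv:2606.06043.
- Moore, Shannon (1956). Reliable circuits using less reliable relays. *J. Franklin Inst.*
- Neu, Bartók (2016). Importance weighting without importance weights. *JMLR*.
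- Oxley (2011). *Matroid Theory*, 2nd edition.
- Talebi, Proutière (2016). An optimal algorithm for stochastic matroid bandit optimization. *AAMAS*.
- Tsuchiya, Ito, Honda (2023). Further adaptive best-of-both-worlds algorithm for combinatorial semi-bandits. *AISTATS*.
- Zhan, Xin, Sun, Zhang (2025). Follow-the-perturbed-leader approaches best-of-both-worlds for the $m$-set semi-bandit problems. arXiv:2504.07307.
- Zimmert, Luo, Wei (2019). Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*.
- Zimmert, Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## A Structural Properties of Base-Arm Selection

Fix $\mu$ and an optimal basis $B$. Let $E_\theta=\{k:\mu_k\le\theta\}$ and $\beta_j=\min\{\theta:j\in\operatorname{cl}E_\theta\}$. Each set $\{k:\beta_k\le\theta\}=\operatorname{cl}E_\theta$ is closed. Hence
$$\text{every set that spans }j\text{ contains some }k\text{ with }\beta_k\ge\beta_j.\tag{5}$$

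For an ordered basis $A$, let $A_{<j}$ be the elements before $j$. The *price* of $j\in A$ is
$$\theta_j=\min\{\theta:j\in\operatorname{cl}(E_\theta\cup A_{<j})\}.$$
It is one of the $\mu_k$, and $\theta_j\le\beta_j\le\mu_j$. The next lemma is a variant of the exchange decomposition of Kveton et al. (2014).

**Lemma A.1.**

(a) For every $\theta$, the set $\{j\in A:\theta_j>\theta\}$ is a basis of $\mathcal M/E_\theta$.

(b) $\operatorname{reg}(A)=\sum_{j\in A}(\mu_j-\theta_j)$ and $\Delta_j=\mu_j-\beta_j$. In particular, $\operatorname{reg}(A)\ge\sum_{j\in A}\Delta_j$.

(c) Every basis has an order in which each $\mu_j-\theta_j$ is zero or at least $\delta$. In particular, $\delta\le1$.

*Proof.* (a) Run the greedy method on $E_\theta$ and then on $A$, and use (G1).

(b) By (a) and (G2),
$$|\{j\in A:\theta_j>\theta\}|=m-\operatorname{rk}E_\theta=|\{i\in B:\mu_i>\theta\}|.$$
So the prices are a rearrangement of $(\mu_i)_{i\in B}$, which gives the first identity.

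Now put an ordered independent set $I$ first. Complete it to a basis by repeatedly adding an element of least mean outside the current span. Each added element has $\theta_j=\mu_j$, so
$$\min_{A\supseteq I}\operatorname{reg}(A)=\sum_{j\in I}(\mu_j-\theta_j).\tag{6}$$
The case $I=\{j\}$ gives the second identity.

(c) Put first a maximal subset $I\subseteq A$ that lies in an optimal basis. Its summands vanish by (6). If $j\in A\setminus I$ came directly after $I$, its summand would be at least $\delta$, by (6) and maximality. Placing $j$ later can only lower its price. ∎

For $A=B$, part (b) gives $\theta_i=\beta_i=\mu_i$ for all $i\in B$.

**Lemma A.2.** Let $n>0$, and let $A$ be a maximum-weight basis for $X$, in any order. Put $S=X+n\beta$ and $Y=\max_{i\in B}S_i^-$.

(a) $\sum_{j\in A}\big((X_j+n\theta_j)^-\big)^2\le\sum_{i\in B}(S_i^-)^2$.

(b) $X_j+n\theta_j\ge-Y$ for every $j\in A$.

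(c) If $\theta_j<\beta_j$, then at least two entries of $S$ are at least $n(\beta_j-\theta_j)-Y$.

*Proof.* Let $A_\theta=\{j\in A:\theta_j\le\theta\}$. By Lemma A.1(a), both $A_\theta$ and $B\cap E_\theta$ are bases of $\mathcal M/(A\setminus A_\theta)$. The first has maximum weight there, so (G2) gives
$$|\{j\in A:\theta_j\le\theta,\ X_j<x\}|\le|\{i\in B:\mu_i\le\theta,\ X_i<x\}|.$$
Integrate over $\{(\theta,x):x<-n\theta\}$. Element $j\in A$ contributes $((X_j+n\theta_j)^-)^2/(2n)$, and $i\in B$ contributes $(S_i^-)^2/(2n)$. This proves (a). Taking $\theta=\theta_j$ and $x\downarrow X_j$ proves (b).

For (c), take a minimal $I\subseteq A_{<j}$ with $j\in\operatorname{cl}(E_{\theta_j}\cup I)$. By (5), some $k\in I$ has $\beta_k\ge\beta_j$. Minimality and the exchange axiom give $k\in\operatorname{cl}(E_{\theta_j}\cup(A\setminus\{k\}))$. So moving $k$ to the end of the order gives it a price of at most $\theta_j$. Apply (b) to $j$ in the old order and to $k$ in the new one. ∎

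## B Analysis of the Penalty Term

**Proof of Lemma 4.1.** Let $P_t(L)=\mathbb E_r\max_A\langle\mathbf 1_A-\mathbf 1_B,\ r/\eta_t-L\rangle$. This function is nonnegative and convex, with subgradient $\mathbf 1_B-\phi(\eta_tL)$. Hence
$$\langle\hat\ell_t,w_t-\mathbf 1_B\rangle\le P_t(\hat L_t)-P_t(\hat L_{t+1})+\langle\hat\ell_t,w_t-\phi(\eta_t\hat L_{t+1})\rangle.$$
Inserting the maximizer for $P_t$ into $P_{t-1}$ gives
$$P_t(\hat L_t)-P_{t-1}(\hat L_t)\le(1/\eta_t-1/\eta_{t-1})\,\mathbb E[\langle r_t,a_t-\mathbf 1_B\rangle\mid\hat L_t].$$
Sum over $t$, and use $P_0(0)=0$, $P_T\ge0$ and (1). ∎

**Proof of Lemma 4.2.** All bases have the same size, so the quantity to bound is $\sum_i\operatorname{Cov}(a_{t,i},r_{t,i})$. We have $\mathbb Er_{t,i}\in[0,1/2]$ and
$$\int_0^\infty\min\{w,\bar F(z)\}\,dz\le\sqrt{2w}.\tag{7}$$
If $w_{t,i}\le1/2$, the covariance is at most $\mathbb E[a_{t,i}r_{t,i}^+]\le\sqrt{2w_{t,i}}\le2\psi(w_{t,i})$.

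Otherwise let $q=1-w_{t,i}$ and $s=\sqrt{\log(e/q)}$. The covariance is
$$\mathbb E[(1-a_{t,i})(\mathbb Er_{t,i}-r_{t,i})]\le\frac q2+\int_0^\infty\min\{q,F(-x)\}\,dx\le\frac q2+qs+\frac{e^{-s^2}}4\le2g(q).\qquad∎$$

## C Analysis of the Stability Term

### C.1 A Supporting Inequality

The following inequality and its inductive proof follow the pattern of classical results in reliability theory (Moore and Shannon, 1956; Birnbaum et al., 1966).

**Lemma C.1.** Let $P$ be the probability of an increasing event in independent Bernoulli variables with means $p_k$. Let $0<\varepsilon\le1$ and $I(p)=p-p^{1+\varepsilon}$. Then $I(P)\le\sum_kI(p_k)\,\partial P/\partial p_k$.

*Proof.* With no variables, both sides vanish. Otherwise condition on one variable, of mean $p$, to write $P=pa+(1-p)b$ with $a\ge b$. By induction it suffices to show
$$pa^{1+\varepsilon}+(1-p)b^{1+\varepsilon}-P^{1+\varepsilon}\le I(p)(a-b).$$
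For fixed $a-b$, the left side is nonincreasing in $b$, because $x^\varepsilon$ is concave. At $b=0$ it equals $I(p)(a-b)^{1+\varepsilon}$. ∎

### C.2 Proof of Lemma 4.3

Let $\rho=1+z_i$ and
$$G_i(z)=\mathbb P(\zeta_i\le z)=\mathbb P\big(i\notin\operatorname{cl}\{k\ne i:X_k>z-\lambda_i\}\big)\le Q_i(z).$$
Fix $z\in[3,z_i)$. Condition on the set $N$ of elements $k\ne i$ that have $X_k>z-\lambda_i$ and are frozen or satisfy $k\succ i$. For $u\in[z,z_i]$ put
$$P(u)=\mathbb P\big(i\notin\operatorname{cl}(N\cup\{k\prec i:X_k>u-\lambda_i\})\ \big|\ N\big).$$
Then $\mathbb EP(z)=G_i(z)$ and $\mathbb EP(z_i)\le G_i(z_i)$. Also $P(u)\le Q_i(u)<e^{-4}$ for $u<z_i$.

The event defining $P(u)$ is increasing in the indicators of $\{X_k\le u-\lambda_i\}$ for $k\prec i$. Their means are $F(u+\lambda_k-\lambda_i)$, with arguments at most $u$. Take $\varepsilon=1/(1+u)$ in Lemma C.1. We have $f(x)\ge2I(F(x))$ for all $x\le u$:

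- If $x\le0$, then $f\ge2F\ge2I(F)$.
- If $0\le x\le u$, then $f=2\bar F/(1+x)\ge2\varepsilon\bar F$, and $I(p)\le\varepsilon(1-p)$ by concavity.

Since $u\ge3$, the lemma gives
$$P'(u)\ge2P(u)\big(1-e^{-4/(1+u)}\big)\ge\frac{4P(u)}{1+u}.$$
Integrating and averaging over $N$ yields $G_i(z)\le((1+z)/\rho)^4G_i(z_i)$ on $[3,z_i]$. By monotonicity, the same bound holds on $[0,z_i]$ with an extra factor $4^4$.

Finally, $\phi_i=\int G_i\,dF\ge G_i(z_i)/(2\rho^2)$. Splitting the next integral at $z_i$ gives
$$h_i=3\int_0^\infty\frac{G_i(z)}{(1+z)^4}\,dz\le\frac{3\cdot4^4\,G_i(z_i)}{\rho^3}+\frac{3\phi_i}{\rho}\le\frac{C\phi_i}{\rho}.\qquad∎$$

### C.3 Proof of Lemma 4.4

Fix $z\ge0$ and let $U=\{i\in[d]:r_i>z\}$. Let $A$ be the greedy basis for $X$. Let $A'$ be the greedy basis when each $r_i$ is replaced by $\min\{r_i,z\}$. In both runs, break ties by $\prec$, with the frozen elements last in a fixed order.

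Removing the cap raises only weights in $U$. By (G1), $A\setminus U\subseteq A'\setminus U$. Since $|A|=|A'|$, it follows that $|A\cap U|\ge|A'\cap U|$.

In the capped run, $i\in U$ has weight $z-\lambda_i$. Almost surely, every $k$ scanned before it has $X_k>z-\lambda_i$, and is frozen or satisfies $k\prec i$. Hence $\mathbb P(i\in A'\cap U)\ge\bar F(z)Q_i(z)$, and
$$\bar F(z)\sum_{i\in[d]}Q_i(z)\le\mathbb E|A\cap U|\le\sum_{i\in[d]}\min\{\phi_i,\bar F(z)\}.$$
We also have $1-\phi_i\ge\mathbb P(r_i\le0<\zeta_i)\ge(1-Q_i(z))/2$. Moving the terms outside $J$ to the right gives
$$\sum_{i\in J}\bar F(z)Q_i(z)\le\sum_{i\in J}\min\{\phi_i,\bar F(z)\}+2\bar F(z)\sum_{i\in[d]\setminus J}(1-\phi_i).$$
Integrate over $z\ge0$. On the left, $\int_0^\infty\bar FQ_i\,dz\ge e^{-4}/(2(1+z_i))$. Lemma 4.3 and (7) finish the proof. ∎

### C.4 Proof of Lemma 4.5

Drop the index $t$, and put $w'=\phi(\eta_t\hat L_{t+1})$. By (1) and (3), a base-arm with $w_i\le1/2$ contributes at most $16\eta h_i/w_i$. By Lemma 4.4, these contributions total at most $C\eta\Psi(w)$.

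There are at most $2m$ other base-arms. Fix one, and let $q=1-w_i$, $s=\sqrt{\log(e/q)}$ and $q(u)=\mathbb EF(\zeta_i+u)$. Since $q<1/2$ and $\eta\le1/100$, we have $qe^{4s\eta}\le0.6$.

The formula for $F$ gives $f\le2g(F)$. By Jensen's inequality, for $u\ge0$,
$$q'(u)\le2g(q(u))\le2s\,q(u),\qquad\text{so}\qquad q(u)\le qe^{2su}.$$
The base-arm contributes $\hat\ell_i(\tilde q-q)$, where $\tilde q=1-w_i'\le q(\eta\hat\ell_i)$ by (G1).

The event $\hat\ell_i>1$ requires $M_i\ge2$. Its expected contribution is at most
$$\sum_{k\ge2}q^{k-1}\,kq\,(e^{2s\eta k}-1)\le2\eta g(q)\sum_{k\ge2}k^2(qe^{4s\eta})^{k-1}\le C\eta\psi(w_i).$$

On the event $\hat\ell_i\le1$, we have $\tilde q\le qe^{2s\eta}\le0.6$. If $\tilde q>q$, then $\tilde q=q(u)$ for some $u\le\eta$, so the contribution is at most $2\eta g(\tilde q)$. We bound the sum of these terms in two ways.

- We have $g(\tilde q)\le2\psi(w_i')$, so the sum is at most $4\eta\Gamma$.
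- We have $g(\tilde q)\le e^{2s\eta}g(q)$. This is at most $Cg(q)$ if $s\le1/\eta$, and at most $Ce^{-s^2/2}\le Ce^{-t}$ otherwise. So the sum is at most $C\eta(\Psi(w)+me^{-t})$.

Taking the smaller bound proves the lemma. ∎

## D Regret Bound for Stochastic Bandits

### D.1 Proof of Theorem 3.2

For $x\in\mathcal P$, let $\sigma=\sum_{j\notin B}x_j=\sum_{i\in B}(1-x_i)$. As in Zimmert et al. (2019), concavity gives
$$\sum_{i\in B}g(1-x_i)\le\sigma\sqrt{\log(em/\sigma)}\le\sum_{j\notin B}\big(x_j\sqrt{\log m}+g(x_j)\big).$$
Therefore
$$\Psi(x)\le\sum_{j\notin B}\big(2\sqrt{x_j}+x_j\sqrt{\log m}\big).\tag{8}$$
In particular, $\Gamma\le C(d-m)\sqrt{\log(em)}$. The terms with the minimum in (4) sum to at most $2\Gamma\sqrt{\log m}+2\le CH$.

Fix $j\notin B$, and put $p_t=\mathbb Ew_{t,j}$ and $N_j=\sum_{t\le T}p_t$. Since $\sum_{s\le t}p_s\le t$, we have $\sum_tp_t/\sqrt t\le2\sqrt{N_j}$. Splitting at $t=\Delta_j^{-2}$ and using Cauchy–Schwarz gives
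$$\sum_{t\le T}\sqrt{p_t/t}\le2/\Delta_j+C\sqrt{N_j\log(e+T\Delta_j^2)}.$$
Combine these bounds with (4) and (8). Cauchy–Schwarz over $j$ and then (2) give
$$R(T)\le CH+C\sqrt{H\textstyle\sum_j\Delta_jN_j}\le CH+C\sqrt{H(R(T)+\mathcal C)}.$$
Solving for $R(T)$ proves the theorem. ∎

### D.2 Congestion and Exploration

From here on the losses are i.i.d., and we use the notation of Appendix A. Let $\mathbb E_t$ condition on the rounds before $t$. Define
$$n_t=\eta_t(t-1),\qquad W_{t,j}(\theta)=\hat L_{t,j}-(t-1)\theta,\qquad W_{t,j}=W_{t,j}(\beta_j),$$
$$y_t=\eta_tW_t,\qquad S_t=r_t-y_t=X_t+n_t\beta,\qquad\Lambda_t=\sqrt d+\max_ky_{t,k}^-.$$
For $\theta\in[0,1]$, the increment $\xi=\hat\ell_{t,j}-\theta$ satisfies, by (1),
$$\xi\ge-1,\qquad\mathbb E_t\xi=\mu_j-\theta,\qquad\mathbb E_t\xi^2\le3/w_{t,j},\qquad\mathbb E_t|\xi|^3\le7/w_{t,j}^2.\tag{9}$$

Let $\tau_{t,j}=\max\{x:j\in\operatorname{cl}\{k:X_{t,k}\ge x\}\}$, and let $\bar\tau_{t,j}$ be its smallest median given the past. The *congestion of $j$ at price $\theta$* is
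$$\kappa_{t,j}(\theta)=1+(\bar\tau_{t,j}+n_t\theta)^+.$$

**Lemma D.1.**

(a) $1/w_{t,j}\le4\big(\kappa_{t,j}(\theta)+\eta_tW_{t,j}(\theta)^+\big)^2$ and $\eta_tW_{t,j}(\theta)\ge-\kappa_{t,j}(\theta)$.

(b) $\kappa_{t,j}(\theta)\le\Lambda_t$ whenever $\theta\le\beta_j$.

(c) $\mathbb Ee^{\Lambda_t}\le e^{3d}$. In particular, $\mathbb E\Lambda_t^3\le Cd^3$.

*Proof.* (a) Let $x=\bar\tau_{t,j}+\eta_t\hat L_{t,j}$. This is a median of $\max\{r_{t,j},\zeta_j\}$. Hence $F(x)\ge1/2$, so $x\ge0$, and
$$w_{t,j}\ge\tfrac12\bar F(x)=\frac1{4(1+x)^2}.$$
Now write $x=(\bar\tau_{t,j}+n_t\theta)+\eta_tW_{t,j}(\theta)$.

(b) By (5), $\tau_{t,j}+n_t\beta_j\le\max_kS_{t,k}$. With probability at least $1/2$, all perturbations are at most $\sqrt d-1$. Thus $\bar\tau_{t,j}+n_t\beta_j\le\sqrt d-1-\min_ky_{t,k}$.

(c) Let $u_j=y_{t,j}-\min_ky_{t,k}$. The last two steps give $1/w_{t,j}\le8(d+u_j^2)$. We use (9), the bound $e^{-v}\le1-v+v^2$ for $v\ge-1$, and the bound $u^2e^{-u}\le1$ for $u\ge0$. They give
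$$\mathbb E_t\sum_je^{-\eta_tW_{t+1,j}}\le\sum_je^{-y_{t,j}}\big(1+24\eta_t^2(d+u_j^2)\big)\le(1+48d\eta_t^2)\sum_je^{-y_{t,j}}.$$
Put $v_t=\log\mathbb E[\frac1d\sum_je^{-y_{t,j}}]$. Jensen's inequality for the power $\eta_{t+1}/\eta_t$ yields $v_{t+1}/\eta_{t+1}\le v_t/\eta_t+48d\eta_t$. Since $v_1=0$, we get $v_t\le96c^2d\le d$. Hence $\mathbb Ee^{\Lambda_t}\le e^{\sqrt d}(1+de^d)\le e^{3d}$. ∎

### D.3 Total Congestion Along a Basis

Let $K_t=\max_A\sum_{j\in A}\kappa_{t,j}(\theta_j)^2$. The maximum is over all ordered bases, each with its own prices.

**Lemma D.2.** $\mathbb EK_t\le Cd\log(ed)$ for every $t$.

*Proof.* Fix $z\ge1$. Add a frozen parallel copy of each base-arm $k$, with weight $X_k^0=z-n_t\beta_k$. Put $\tilde X_k=\max\{X_{t,k},X_k^0\}$ and
$$O_t(z)=\max_A\langle\mathbf 1_A,\tilde X\rangle-\max_A\langle\mathbf 1_A,X^0\rangle.$$

*Step 1: $\mathbb EO_t(z)\le Cd/z$.* Let $b(A)=\langle\mathbf 1_A,\beta\rangle-\min_{A'}\langle\mathbf 1_{A'},\beta\rangle\ge0$. Define the convex function
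$$P_t(W)=\mathbb E_r\max_{A,\ I\subseteq A}\Big\{\sum_{i\in I}\Big(\frac{r_i-z}{\eta_t}-W_i\Big)-(t-1)b(A)\Big\},\qquad P_0(0)=0.$$
Then $\eta_tP_t(W_t)=\mathbb E_tO_t(z)$. The maximizing $I$ is the set of original base-arms that the greedy method selects in the extended matroid. Let $v_{t,i}$ be the probability that $i\in I$ when $W=W_t$. Then $-v_t$ is the gradient of $P_t$ at $W_t$, and $v_{t,i}\le w_{t,i}$ by (G1).

Convexity gives
$$P_t(W_{t+1})\le\tfrac12P_t(W_t+2\hat\ell_t)+\tfrac12P_t(W_t-2\beta).$$
Each of these two displacements has a single sign, so (3) applies in the extended matroid. With $h_i$ computed there,
$$P_t(W_{t+1})\le P_t(W_t)-\langle v_t,\hat\ell_t-\beta\rangle+C\eta_t\sum_ih_i(1+\hat\ell_{t,i}^2).$$
Take expectations, and use $\mu\ge\beta$, $w_t\ge v_t$ and Lemma 4.4 with $J=[d]$. This gives
$$\mathbb E_tP_t(W_{t+1})\le P_t(W_t)+C\eta_t\sum_i\sqrt{v_{t,i}}.$$
Inserting the maximizer for $P_t$ into $P_{t-1}$, and using $b\ge0$ and (7), gives
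$$P_t(W_t)-P_{t-1}(W_t)\le\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\sum_i\big(\sqrt{2v_{t,i}}-zv_{t,i}\big).$$
The prefactor lies between $50/\sqrt t$ and $100/\sqrt t$. Summing the last two displays over rounds, we obtain
$$\mathbb EP_t(W_t)\le\sum_{s\le t}\frac1{\sqrt s}\,\mathbb E\sum_i\big(C\sqrt{v_{s,i}}-zv_{s,i}\big)\le\frac{Cd\sqrt t}z.$$

*Step 2: every ordered basis satisfies $\sum_{j\in A}(\tau_{t,j}+n_t\theta_j-z)^+\le O_t(z)$.* By (G2),
$$O_t(z)=\int_{\mathbb R}\big(\operatorname{rk}\{\tilde X\ge x\}-\operatorname{rk}\{X^0\ge x\}\big)\,dx.$$
Fix $x$ and consider the $j\in A$ with $z-n_t\theta_j<x\le\tau_{t,j}$. They are spanned by $\{\tilde X\ge x\}$.

If $t\ge2$, they have $\theta_j>\theta:=(z-x)/n_t$, while $\{X^0\ge x\}=\operatorname{cl}E_\theta$. By Lemma A.1(a), they remain independent after contracting $\{X^0\ge x\}$. If $t=1$ and such a $j$ exists, then $\{X^0\ge x\}$ is empty. In both cases their number is at most the integrand. Integrating over $x$ proves the step.

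*Step 3.* The inequality $\tau_{t,j}\ge\bar\tau_{t,j}$ holds with conditional probability at least $1/2$. So Step 2 and Lemma D.1(b) give, for every ordered basis,
$$\sum_{j\in A}(\kappa_{t,j}(\theta_j)-1-z)^+\le\min\{2\mathbb E_tO_t(z),\ m(\Lambda_t-z)^+\}.$$
For $\kappa\ge1$ we have $\kappa^2\le8+4\int_1^\infty(\kappa-1-z)^+dz$. By Step 1 and Lemma D.1(c),
$$\mathbb EK_t\le8m+4\int_1^\infty\min\{Cd/z,\ me^{3d-z}\}\,dz\le Cd\log(ed).\qquad∎$$

### D.4 Deviations of the Loss Estimates

The first lemma controls overestimation on the optimal basis $B$. Let $Y_t=\max_{i\in B}S_{t,i}^-$.

**Lemma D.3.** For every $t$,

(a) $\mathbb E\sum_{i\in B}(S_{t,i}^-)^2\le Cd\log(ed)$;

(b) $\mathbb E\min\{Y_t,n_t\}^3\le Cd^4$.

*Proof.* For $i\in B$, the process $W_{t,i}$ is a martingale, and $S_{t,i}^-\le r_{t,i}^-+\eta_tW_{t,i}^+$. All moments of $r_{t,i}^-$ are finite.

(a) Let $u_t=\mathbb E\sum_{i\in B}W_{t,i}^2$. By (9) and Lemma D.1(a),
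$$u_{t+1}\le(1+24c^2/t)u_t+24\,\mathbb EK_t.$$
Since $24c^2\le1/2$, Lemma D.2 and induction give $u_t\le Ctd\log(ed)$.

(b) Define $\varphi_t$ by $\varphi_t(0)=\varphi_t'(0)=0$ and $\varphi_t''(x)=\min\{x^+,t\}$. Then
$$\varphi_t(x)\ge\tfrac16(x^+)^2\min\{x^+,t\},\qquad\varphi_{t+1}\le(1+1/t)\varphi_t.$$
Fix $i\in B$, and write $W=W_{t,i}$ and $w=w_{t,i}$. Taylor's theorem and (9) give
$$\mathbb E_t\varphi_t(W_{t+1,i})-\varphi_t(W)\le\frac7{2w}\min\{W^++1/w,\ t\}.$$
By Lemma D.1, $1/w\le4(\Lambda_t+\eta_tW^+)^2$. There are two cases.

- If $\eta_tW\ge\Lambda_t$, then $1/w\le16c^2W^2/t$ and the minimum is at most $2\min\{W,t\}$. The right side is at most $672c^2\varphi_t(W)/t\le\varphi_t(W)/(8t)$.
- Otherwise $1/w\le16\Lambda_t^2$ and the minimum is at most $W^++\sqrt{t/w}\le C\Lambda_t\sqrt t$. The right side is at most $C\Lambda_t^3\sqrt t$.

So $u_t=\mathbb E\varphi_t(W_{t,i})$ satisfies $u_{t+1}\le(1+\frac5{4t})u_t+Cd^3\sqrt t$. Since $5/4<3/2$, induction gives $u_t\le Cd^3t^{3/2}$. Hence $\mathbb E\min\{y_{t,i}^+,n_t\}^3\le Cd^3$. Sum over $i\in B$. ∎

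The second lemma shows that an estimate is unlikely to lag far behind its mean unless the base-arm was congested. For $t\ge2$ let $t'=\lceil t/2\rceil$, and define
$$\bar\kappa_{t,j}(\theta)^2=\kappa_{t',j}(\theta)^2+\frac1t\sum_{s=t'}^{t-1}\kappa_{s,j}(\theta)^2,\qquad D_{t,j}(\theta)=\max\{\eta_tW_{t,j}(\theta),\ \bar\kappa_{t,j}(\theta)\}\ge1.$$

**Lemma D.4.** For $0\le\theta<\mu_j$, put $\Xi_{t,j}(\theta)=(\mu_j-\theta)\sqrt t/D_{t,j}(\theta)$. Then for all $\alpha\ge1$,
$$\mathbb P\big(\Xi_{t,j}(\theta)\ge2\alpha^2/c\big)\le Ce^{-\alpha/3}.$$

*Proof.* Drop $j$ and $\theta$ from the notation, and put $b=(\mu_j-\theta)t/(2\alpha^2)$. The event in question is $\{D_t\le\eta_tb\}$, so we may assume $b\ge1$. For $t'\le s<t$, (9) and Lemma D.1(a) give
$$\mathbb E_se^{-W_{s+1}/b}\le e^{-W_s/b}\Big(1-\frac{2\alpha^2}t+\frac{24\kappa_s^2}{b^2}+\frac{(W_s^+/b)^2}t\Big).$$
For every real $u$ we have $(u^+)^2e^{-u}\le\alpha^2e^{-u}+3e^{-\alpha/2}$. Hence the process
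$$V_s=\mathbf 1\{W_{t'}\ge-b\}\exp\Big(-\frac{W_s}b-\frac{24}{b^2}\sum_{u=t'}^{s-1}\kappa_u^2\Big)$$
satisfies $\mathbb EV_{s+1}\le e^{-\alpha^2/t}\,\mathbb EV_s+3e^{-\alpha/2}/t$. Since $V_{t'}\le e$ and $t-t'\ge t/3$, we get $\mathbb EV_t\le Ce^{-\alpha/3}$.

On $\{D_t\le\eta_tb\}$ we have $W_t\le b$ and $\sum_{u=t'}^{t-1}\kappa_u^2\le c^2b^2$. Lemma D.1(a) also gives $W_{t'}\ge-\kappa_{t'}/\eta_{t'}\ge-b$ there. So $V_t\ge e^{-2}$ on this event, and Markov's inequality finishes the proof. ∎

### D.5 Proof of the Upper Bound in Theorem 3.3

Fix $t\ge2$ and drop it from the notation. Note that $c\sqrt t/2\le n\le c\sqrt t$. Order the played basis $A$ as in Lemma A.1(c), and put $\gamma_j=\mu_j-\theta_j$. We prove two bounds on $\mathbb E\operatorname{reg}(A)$.

**A bound for all rounds.** For $j\in A$, let $D_j=D_{t,j}(\theta_j)$ and $Z_j=(X_j+n\theta_j)^-+\bar\kappa_{t,j}(\theta_j)$. Since $\eta_tW_{t,j}(\theta_j)=r_j-(X_j+n\theta_j)$, we have $D_j\le r_j^++Z_j$. Lemmas A.2(a), D.3(a) and D.2 give
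$$\mathbb E\sum_{j\in A}Z_j^2\le Cd\log(ed).\tag{10}$$
Here we use that $K_s$ is a maximum over all ordered bases, so it also covers a basis chosen after round $s$.

Let $\Xi$ be the maximum of $\Xi_{t,j}(\mu_i)$ over all pairs with $\mu_i<\mu_j$. Then $\gamma_j\le\Xi D_j/\sqrt t$. By Lemma D.4 and a union bound, $\|\Xi\mathbf 1\{\Xi>u\}\|_3\le d^{-10}$ for some $u=C\log^2(ed)$.

On $\{\Xi\le u\}$, a positive $\gamma_j$ forces $D_j\ge x:=\delta\sqrt t/u$. Hence
$$\gamma_j\le\frac u{\sqrt t}D_j\mathbf 1\{D_j\ge x\}\le\frac u{\sqrt t}\Big(2r_j\mathbf 1\{r_j\ge x/2\}+\frac{4Z_j^2}x\Big).$$
We sum this using (10) and $\mathbb E[r_j\mathbf 1\{r_j\ge x/2\}]\le C/x$. On $\{\Xi>u\}$ we use Hölder's inequality and $\|\sum_{j\in A}D_j\|_{3/2}\le Cd^2$. Together,
$$\mathbb E\operatorname{reg}(A_t)\le\frac{Cd\log^5(ed)}{\delta t}+\frac C{d^8\sqrt t}.\tag{11}$$

**A bound for $t\ge d^{16}/\delta^2$.** Let $r_{(2)}$ be the second largest perturbation, and put $Z=\min\{Y,n\}+\Lambda+r_{(2)}^+$. We have $\mathbb P(r_{(2)}>x)\le d^2(1+x)^{-4}$ for $x\ge0$. With Lemmas D.1(c) and D.3(b), this gives $\mathbb EZ^3\le Cd^4$.

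Lemma A.2(c) and $\beta_j-\theta_j\le1$ imply $\gamma_j\le\Delta_j+Z/n$. So if $\gamma_j>2\Delta_j$, then $\delta\le\gamma_j\le2Z/n$. Therefore
$$\operatorname{reg}(A)\le2\sum_{j\in A}\Delta_j+\frac m{\delta^2}\Big(\frac{2Z}n\Big)^3.\tag{12}$$

Fix $j$ with $\Delta_j>0$, and put $\nu=\Delta_j\sqrt t\ge d^8$. Let $D$, $\bar\kappa$ and $\Xi'=\nu/D$ be the quantities of Lemma D.4 at $\theta=\beta_j$. They are determined by the past.

If $j\in A$, then Lemma A.2(b) gives $y_j\le r_j+Y$, so $D\le r_j^++Y+\bar\kappa$. Thus $r_j\ge D/2$ or $Y+\bar\kappa\ge\nu/(2\Xi')$. It follows that
$$\mathbb P(j\in A)\le\frac{2\,\mathbb E(\Xi')^2}{\nu^2}+\mathbb P\big(\Xi'\ge\nu^{1/6}\big)+\mathbb P\big(Y+\bar\kappa\ge\nu^{5/6}/2\big).$$
The first two terms are at most $C/\nu^2$ by Lemma D.4. For the third, note that $\nu^{5/6}\le Cn$, and that $\mathbb E\bar\kappa^3\le Cd^3$ by Lemma D.1. Lemma D.3(b) and Markov's inequality bound it by $Cd^4\nu^{-5/2}\le C/\nu^2$. Substituting in (12) gives
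$$\mathbb E\operatorname{reg}(A_t)\le C\sum_{j:\Delta_j>0}\frac1{\Delta_jt}+\frac{Cd^5}{\delta^2t^{3/2}}.\tag{13}$$

**Summation.** Let $T_0=\lceil\delta^{-2}\rceil$ and $T_1=\lceil d^{16}\delta^{-2}\rceil$.

- Rounds up to $T_0$ cost at most $Cd/\delta$, by Theorem 3.1.
- Rounds in $(T_0,T_1]$ cost at most $Cd\log^6(ed)/\delta$, by (11).
- Later rounds cost at most $C\sum_{j:\Delta_j>0}\log T/\Delta_j+C/\delta$, by (13). ∎

## E Lower Bounds

We use two known tools.

**Correlation gap** (Calinescu et al., 2007). Let $p$ lie in the independence polytope of a matroid, and let $v\ge0$. Let $U$ contain each element $i$ independently with probability at least $p_i$. Then the maximum $v$-weight of an independent subset of $U$ has expectation at least $(1-1/e)\sum_ip_iv_i$.

**Change of measure** (as in Auer et al., 2002). Suppose two environments with independent Bernoulli losses differ only in the mean of base-arm $j$, by $\varepsilon$, with both means in $[1/4,3/4]$. Let $N_j$ count the selections of $j$. The chain rule and Pinsker's inequality give
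$$\mathbb E_1N_j-\mathbb E_0N_j\le T\varepsilon\sqrt{\tfrac83\mathbb E_0N_j}.\tag{14}$$
By Jensen's inequality, this remains true after averaging over a common prior on the other means.

### E.1 The Lower Bound in Theorem 3.1

Fix a basis $B$. Then $\Gamma\le\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\max_{x\in\mathcal P}\sum_{j\notin B}\sqrt{x_j},\qquad\Gamma_2=\max_{x\in\mathcal P}\sum_{i\in B}g(1-x_i).$$
We treat the two terms separately.

**The term $\Gamma_1$.** There are no loops, so some point of $\mathcal P$ has all coordinates at least $1/d$. Averaging it with a maximizer gives $x\in\mathcal P$ with $x_j\ge1/(2d)$ and $\sum_{j\notin B}\sqrt{x_j}\ge\Gamma_1/2$.

For $j\notin B$, let $p_j=x_j/2$ and $\varepsilon_j=b/\sqrt{Tx_j}$, with $b=1/48$. Since $T\ge d$, we have $\varepsilon_j\le1/4$. Draw independent $\omega_j\sim\mathrm{Ber}(p_j)$. Use independent Bernoulli losses, with mean $1/2$ on $B$ and mean $1/2-\varepsilon_j(\omega_j-p_j)$ for $j\notin B$.

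Every independent set outside $B$ extends to a basis using elements of $B$. By the correlation gap, the best basis therefore saves, relative to $mT/2$, an expected amount of at least
$$(1-1/e)\,T\sum_{j\notin B}p_j(1-p_j)\varepsilon_j\ge\frac b{16}\Gamma_1\sqrt T.$$
Let $\bar x_j=\mathbb EN_j/T$, so that $\bar x\in\mathcal P$ and $\mathbb E[N_j\mid\omega_j=0]\le2T\bar x_j$. By (14), the learner saves
$$\sum_{j\notin B}\varepsilon_jp_j(1-p_j)\big(\mathbb E[N_j\mid\omega_j=1]-\mathbb E[N_j\mid\omega_j=0]\big)\le\frac32b^2\sqrt T\sum_{j\notin B}\sqrt{\bar x_j}\le\frac b{32}\Gamma_1\sqrt T.$$
So some $\omega$ forces regret at least $b\,\Gamma_1\sqrt T/32$.

**The term $\Gamma_2$.** There are no coloops, so the same averaging gives $x\in\mathcal P$ such that $q=\mathbf 1-x$ has $q_i\ge1/(2d)$ and $\sum_{i\in B}g(q_i)\ge\Gamma_2/2$. The vector $q$ lies in the base polytope of the dual matroid.

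Use losses equal to $1/2$ outside $B$. On $B$ use losses $(1+\sigma_{t,i})/2$, with independent uniform signs $\sigma_{t,i}$, and put $\xi_i=\sum_t\sigma_{t,i}$. Every learner has expected loss $mT/2$. If $J\subseteq B$ is independent in the dual matroid, some basis meets $B$ exactly in $B\setminus J$. So the expected regret against the best basis in hindsight is at least $\frac12\mathbb E\max_J\sum_{i\in J}\xi_i$.

By the Paley–Zygmund inequality, a sum of $n$ signs is at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Split the rounds into $k_i=\lceil\frac13\log(e/q_i)\rceil\le T$ blocks, each of length at least $T/(2k_i)$. This gives
$$\mathbb P\big(\xi_i\ge\sqrt{Tk_i/8}\big)\ge e^{-3k_i}\ge e^{-4}q_i.$$
By the correlation gap in the dual matroid, the expected regret is at least
$$\tfrac12(1-1/e)e^{-4}\sum_{i\in B}q_i\sqrt{Tk_i/8}\ge\Gamma_2\sqrt T/C.$$
Some deterministic loss sequence forces at least this much. ∎

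### E.2 The Lower Bound in Theorem 3.3

In instance $k$, the losses are independent Bernoulli variables, with mean $1/2-\delta$ on base-arm $k$ and $1/2$ elsewhere. The optimal bases are the pairs containing $k$. So every $\Delta_j$ is zero, and the gap is $\delta$.

Consider the horizon $T'=\lfloor d/(100\delta^2)\rfloor\ge d/(200\delta^2)$. Apply (14) against the instance with all means $1/2$, under which $\sum_k\mathbb E_0N_k=2T'$. This gives
$$\frac1d\sum_k\mathbb E_kN_k\le\frac{2T'}d+T'\delta\sqrt{\frac{16T'}{3d}}\le\frac{3T'}4.$$
Hence some instance has $R(T)\ge R(T')\ge\delta T'/4\ge d/(800\delta)$. ∎
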